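\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\renewcommand{\epsilon}{\varepsilon}

\title{The Price of Symmetry in Distance Profile Matching}
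\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance profile distance is easier to estimate under rotational symmetry, because an effective dimension $r$ then replaces the ambient dimension $d$. We ask what this symmetry does to the matching itself. For two noisy copies of a random cloud of $n$ points, we determine the expected number of errors of Wasserstein-1 distance profile matching up to a constant factor. Exact recovery holds with high probability if and only if the noise level is $o(n^{-\alpha})$, where $\alpha=\min\{2/r,\,(d-r+2)/(2d-r)\}$. This is polynomially below the information-theoretic threshold $n^{-2/d}$, and for a standard Gaussian cloud $\alpha$ exceeds $1/2$ however large $d$ is. We also find the exponent for every Wasserstein order $p$. It is constant for $1\le p\le 2$, and it reaches $2/d$ only at $p=\infty$. Lastly, we show that the loss comes from the way the profiles are compared. On every Gaussian mixture, a band-pass comparison of the same profiles attains the threshold $n^{-2/d}$, even when any fixed proportion of the points are random outliers.
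\end{abstract}

\section{Introduction}
\label{sec:intro}

Two scans of one object usually come in different coordinate systems, so their points have to be matched through quantities that a rigid motion preserves. A classical choice is the distance profile of a point, namely, the distribution of its distances to all the points of the cloud. It is closely related to shape contexts \cite{BMP}, and it underlies M\'emoli's third lower bound on the Gromov-Wasserstein distance \cite{Memoli} as well as a recent hierarchy of such bounds \cite{HKW}.

Hur and Khoo \cite{HK} study the procedures that match points whose profiles are close in the Wasserstein-1 distance. Two of their results are our starting point. Their Theorem 2 shows that for a mixture of rotationally invariant distributions, the distance profile distance can be estimated at a rate governed by an effective dimension. Their Theorem 4 shows that a planted correspondence is recovered when the noise level is at most of order $\Phi/\sqrt{d+\log n}$, where $\Phi$ is the smallest distance between two noiseless profiles. They do not evaluate $\Phi$, and they leave open a phase transition suggested by their simulations, as well as guarantees for the number of mismatches. The two results pull in opposite directions. A small effective dimension means that many points share a population profile, and these are the points that a matching has to tell apart. This raises the question of the present paper: \emph{how much noise tolerance does symmetry cost, and does the cost depend on how the profiles are compared?}

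The benchmark is known for Gaussian clouds in fixed dimension. Exact recovery is possible when the noise level $\sigma$ is $o(n^{-2/d})$, whether the rigid motion is known \cite{KNW} or not \cite{WWXY}, and this condition is necessary \cite{WWXY}. The Umeyama algorithm attains it for $d\ge5$ \cite{GL}; see \cite{NSX} for high dimensions and \cite{GMD} for outliers in the absence of a rigid motion. These works do not analyze distance profiles. The closest analysis in spirit is that of Ding, Ma, Wu, and Xu \cite{DMWX}, from whom we borrow the idea that the sampling fluctuations of an empirical distribution can identify a vertex, together with the use of small-ball estimates. In their Wigner model, all rows have the same law and wrongly paired rows are essentially independent. In a point cloud, the laws vary from point to point, and the most dangerous wrong pairs have almost perfectly correlated rows. Wasserstein distances between paired samples with a fixed correlation are studied in \cite{BF}.

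We answer the question as follows. Suppose that the effective dimension is $r<d$. Then the expected number of points that the procedures of \cite{HK} mismatch is
\begin{equation}
\label{eq:headline}
\asymp\ \min\big\{n,\ n^2\sigma^r(1\wedge n\sigma^2)^{d-r}\big\}
\qquad\text{for } 1/n\le\sigma\le 1.
\end{equation}
For a standard Gaussian cloud, $r=1$, and the threshold for exact recovery is $n^{-(d+1)/(2d-1)}$. This is the worst case in a class of densities that contains all Gaussian mixtures. We extend \eqref{eq:headline} to every Wasserstein order $p$, up to logarithmic factors when $p\ge2$, and find that every finite order loses a power of $n$. We then give a comparison of profiles that loses nothing and tolerates outliers. To our knowledge, neither a threshold nor a converse was previously known for distance profile matching under symmetry.

\paragraph{Organization} Section \ref{sec:foundations} defines the effective dimension and describes the distance between two empirical profiles. Section \ref{sec:main} derives the noise thresholds and analyzes the band-pass comparison. The proofs are in Appendix \ref{sec:proofs}, and the three lemmas that they use are in Appendix \ref{sec:lemmas}.

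\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm, $B_R$ for the ball of radius $R$ about the origin, $[n]=\{1,\ldots,n\}$, and $W_p$ for the Wasserstein distance of order $p\in[1,\infty]$. The dimension $d\ge3$ is fixed and $n$ is sufficiently large. Positive constants $c,C$ may change from line to line. They may depend on fixed quantities, such as $d$, $p$, and the underlying distributions, but never on $n$ or $\sigma$. We write $a\asymp b$ if $cb\le a\le Cb$. A Gaussian mixture always has finitely many components, each with a nonsingular covariance matrix.

\section{Foundations: Effective Dimension and Empirical Profiles}
\label{sec:foundations}

\subsection{Background: Distance Profiles}

\begin{definition}[\cite{Memoli,HK}]
For a probability measure $\mu$ on $\R^d$, the distance profile $\mu_x$ at $x\in\R^d$ is the image of $\mu$ under $y\mapsto|x-y|$. The distance profile distance is $\mathfrak T_1(\mu,\nu)=\inf_\gamma\int W_1(\mu_x,\nu_y)\dd\gamma(x,y)$, where $\gamma$ ranges over the couplings of $\mu$ and $\nu$.
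\end{definition}

Coupling two profiles through the same point $y$ shows that, for any $\mu$ and $p$,
\begin{equation}
\label{eq:lip}
W_p(\mu_x,\mu_{x'})\le|x-x'|.
\end{equation}
Throughout the paper, $\theta_1,\ldots,\theta_n$ are i.i.d.\ from $\mu$, their empirical measure is $\hat\mu$, and the following assumption is in force. Every Gaussian mixture satisfies it.

\begin{assumption}
\label{a:regular}
The measure $\mu$ has a positive $C^1$ density $f$ such that, for some $A>0$ and all $x\in\R^d$, we have $|\nabla\log f(x)|\le A(1+|x|)$ and $f(x)\le Ae^{-|x|^2/A}$.
\end{assumption}

\subsection{Effective Dimension}

The first property below says that $\mu_x$ depends on at most $r$ coordinates of $x$. The second says that it resolves at least $r$ of them.

\begin{definition}
\label{def:dim}
Let $1\le r\le d-1$. We call $\mu$ \emph{$r$-symmetric} if there is an affine subspace of dimension $r-1$ such that $\mu$ is invariant under every isometry fixing it pointwise. We call $\mu$ \emph{$r$-separating} if there is $C$ such that, for all $R\ge2$ and $\epsilon,\delta>0$,
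\begin{equation}
\label{eq:sep}
\mathrm{Leb}\big\{(x,x')\in B_R\times B_R:\ W_1(\mu_x,\mu_{x'})\le\epsilon,\ |x-x'|\le\delta\big\}\le R^C\epsilon^r\delta^{d-r}.
\end{equation}
If both properties hold, we say that $\mu$ has \emph{effective dimension} $r$.
\end{definition}

A mixture of $t<d$ rotationally invariant distributions, as in Theorem 2 of \cite{HK}, is $t$-symmetric.

\begin{proposition}
\label{prop:dim}
(a) Every $\mu$ satisfying Assumption \ref{a:regular} is $1$-separating.

(b) Let $\mu=\sum_{k=1}^t q_k\,\cN(c_k,s_k^2I_d)$, with positive weights and distinct variances. If the affine hull of the centers has dimension $r-1\le d-2$, then $\mu$ has effective dimension $r$.
\end{proposition}

The next result confirms that Definition \ref{def:dim} gives the dimension that governs estimation. Its upper bound follows the argument of \cite{HK}, and its lower bound shows that the resulting rate is sharp.

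\begin{proposition}
\label{prop:rate}
If $\mu$ has effective dimension $r\ge3$, then $\E\mathfrak T_1(\mu,\hat\mu)\asymp n^{-1/r}$.
\end{proposition}

\subsection{Empirical Profiles: Two Sources of Separation}

A sample breaks the symmetry of $\mu$, so empirical profiles can separate points that population profiles cannot. To measure this, define
\[
H_p(x,x')=W_p(\hat\mu_x,\hat\mu_{x'}),\qquad \beta=\frac1{(p\vee2)-1}\in[0,1].
\]

\begin{theorem}
\label{thm:geometry}
Fix $K\in\N$. For $x\ne x'$, let $L=2+|x|+|x'|$ and
\[
D=W_1(\mu_x,\mu_{x'})+\sqrt{|x-x'|/n}.
\]
The following hold for all $\epsilon\ge1/n$, with $C$ independent of $x$, $x'$, and $\epsilon$.
\begin{enumerate}
\item[(a)] $\E H_1(x,x')\le CLD$ and $\P(H_1(x,x')\le\epsilon)\le L^C(\epsilon/D)^K$.
\item[(b)] If $2<p\le\infty$, then $\P(H_p(x,x')\le\epsilon)\le(L\log n)^C\big(\epsilon(n\epsilon)^\beta/|x-x'|\big)^K$.
\end{enumerate}
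The same bounds hold conditionally on $\theta_1$ and $\theta_2$.
\end{theorem}

\paragraph{Summary and Insights} The empirical profile metric is the population metric plus a rough term, which for $p=1$ grows as the square root of the Euclidean distance. Noise of size $\sigma$ moves a profile by about $\sigma$. We therefore expect two points to be confused when their $r$ visible coordinates agree within $\sigma$ and their other $d-r$ coordinates agree within
\begin{equation}
\label{eq:lambda}
\lambda_p(\sigma)=1\wedge\sigma(n\sigma)^\beta .
\end{equation}
Orders $p>2$ have a smaller confusion radius because they give more weight to the sparse tail of a profile, where the displacements of individual distances do not cancel. The next section shows that this prediction is correct.

\section{Distance Profile Matching and Its Noise Thresholds}
\label{sec:main}

\subsection{Model and Algorithms}

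We use the noise model of \cite{HK} with the random locations $\theta_i$. Let $T$ be an unknown isometry, let $\pi^*$ be a uniformly random permutation of $[n]$, and let
\begin{equation}
\label{eq:model}
X_i=\theta_i+\sigma\xi_i,\qquad Y_{\pi^*(i)}=T(\theta_i)+\sigma\zeta_i,\qquad 0<\sigma\le1,
\end{equation}
where $\xi_i,\zeta_i\sim\cN(0,I_d)$, and $\pi^*$ and all the $\theta_i,\xi_i,\zeta_i$ are independent. We observe the pairwise distances within each cloud. Let $W(i,j)$ be the $W_p$ distance between the empirical profile of $X_i$ in the first cloud and that of $Y_j$ in the second. We consider the nearest-profile rule and the assignment rule,
\begin{equation}
\label{eq:rules}
\hat\pi(i)\in\argmin_{j\in[n]}W(i,j)
\qquad\text{and}\qquad
\hat\pi\in\argmin_{\pi\text{ a permutation}}\ \sum_{i=1}^nW(i,\pi(i))^{\tilde p},
\end{equation}
where $\tilde p=p$ for finite $p$ and $\tilde p=1$ for $p=\infty$. Ties are broken arbitrarily. For $p=1$, these are Algorithms 1 and 2 of \cite{HK}. Let $\Err$ be the number of indices $i$ with $\hat\pi(i)\ne\pi^*(i)$.

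The following benchmark adapts to Assumption \ref{a:regular} the Gaussian lower bound of \cite{WWXY}.

\begin{proposition}
\label{prop:info}
Every estimator of $\pi^*$ satisfies $\E\,\Err\ge c(n\wedge n^2\sigma^d)$ and $\P(\Err>0)\ge c(1\wedge n^2\sigma^d)$. Moreover, $\P(\Err=0)\to0$ if $n^2\sigma^d\to\infty$.
\end{proposition}

\subsection{One-to-One Matching Analysis: The Price of Symmetry}

\begin{theorem}
\label{thm:main}
Let $p\in[1,\infty]$, and let $\hat\pi$ be given by either rule in \eqref{eq:rules}. For $1/n\le\sigma\le1$, define
\[
\Lambda=n^2\sigma^r\lambda_p(\sigma)^{d-r}.
\]
There is $C$ such that the following hold, with $\kappa_n=C$ if $p<2$ and $\kappa_n=(\log n)^C$ if $p\ge2$.
\begin{enumerate}
\item[(a)] If $\mu$ is $r$-separating, then $\E\,\Err\le\kappa_n\Lambda$. For $\sigma<1/n$, we have $\E\,\Err\le\kappa_nn^{2-d}$.
\item[(b)] If $\mu$ is $r$-symmetric, then $\E\,\Err\ge(n\wedge\Lambda)/\kappa_n$ and $\P(\Err>0)\ge(1\wedge\Lambda)/\kappa_n$. Moreover, $\P(\Err=0)\to0$ if $\Lambda/\kappa_n\to\infty$.
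\end{enumerate}
\end{theorem}

Solving $\Lambda=1$ and $\Lambda=n$ for $\sigma$ gives the thresholds $n^{-\alpha}$ and $n^{-\alpha'}$, where
\[
\alpha=\min\left\{\frac2r,\ \frac{2+\beta(d-r)}{d+\beta(d-r)}\right\},
\qquad
\alpha'=\min\left\{\frac1r,\ \frac{1+\beta(d-r)}{d+\beta(d-r)}\right\}.
\]

\begin{corollary}
\label{cor:threshold}
Suppose that $\mu$ has effective dimension $r$.
\begin{enumerate}
\item[(a)] Let $1\le p<2$. Then $\P(\hat\pi=\pi^*)\to1$ if and only if $\sigma n^\alpha\to0$, and $\P(\hat\pi=\pi^*)\to0$ if $\sigma n^\alpha\to\infty$. Also, $\E\,\Err=o(n)$ if and only if $\sigma n^{\alpha'}\to0$.
\item[(b)] Let $2\le p\le\infty$. Then $\P(\hat\pi=\pi^*)$ tends to $1$ if $\sigma n^\alpha\le(\log n)^{-C}$, and to $0$ if $\sigma n^\alpha\ge(\log n)^C$.
\item[(c)] Let $p=1$ and $\Phi=\min_{i\ne j}H_1(\theta_i,\theta_j)$. Then $n^\alpha\Phi$ and its reciprocal are bounded in probability.
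\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc|c}
 & $1\le p\le2$ & $p=4$ & $p=\infty$ & optimal\\ \hline
$d=3$, $r=1$ (spherical symmetry) & $4/5$ & $8/11$ & $2/3$ & $2/3$\\
$d=3$, $r=2$ (axial symmetry) & $3/4$ & $7/10$ & $2/3$ & $2/3$\\
$d=10$, $r=1$ & $11/19$ & $5/13$ & $1/5$ & $1/5$\\
$d=10$, $r=5$ & $2/5$ & $11/35$ & $1/5$ & $1/5$
\end{tabular}
\caption{The exponent $\alpha$ of the exact recovery threshold $n^{-\alpha}$. A smaller exponent is better.}
\end{table}

For every finite $p$, lowering $r$ raises $\alpha$, so the symmetry that speeds up estimation makes matching more fragile. For $p\le2$, the formula changes at $r=4$. When $r\ge4$, the threshold is $n^{-2/r}$, the square of the rate in Proposition \ref{prop:rate}, and the sampling fluctuations do not affect the exponent. When $r\le3$, they raise the threshold to $n^{-(d-r+2)/(2d-r)}$.

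\begin{remark}[Comparison with Theorem 4 of \cite{HK}]
By Corollary \ref{cor:threshold}(c), the sufficient condition of \cite{HK} misses the true threshold by a factor of order $\sqrt{\log n}$ in this model. The polynomial loss therefore belongs to the algorithm, and no better analysis can remove it. The phase transition is also gradual. For $p=1$, $r\le4$, and $\sigma=sn^{-\alpha}$ with $s\in(0,1]$, Theorem \ref{thm:main} gives a failure probability $\asymp s^{2d-r}$.
\end{remark}

\begin{remark}[Scope of Theorem \ref{thm:main}]
By Proposition \ref{prop:dim}(a), the upper bound with $r=1$ holds under Assumption \ref{a:regular} alone. Thus the standard Gaussian is a worst case in this class, and $W_\infty$ is optimal up to logarithmic factors on the whole class. The lower bound uses only the symmetry. In particular, it does not need the distinct variances of Proposition \ref{prop:dim}(b).
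\end{remark}

\subsection{Partial Matching Analysis: A Band-Pass Comparison}

Although $W_\infty$ has the optimal exponent, a single outlier can change it arbitrarily. A better remedy is to discard the smooth part of each profile. That part carries both the displacement of order $\sigma$ that masks the fluctuations and the bias caused by outlier components. For clouds of $N$ points and a bandwidth $h$, let $\psi(s)=\cos(3s)(\sin s/s)^2$, with $\psi(0)=1$, and define
\begin{equation}
\label{eq:score}
S(i,j)=\sum_{\ell,m=1}^N\psi\left(\frac{|X_i-X_\ell|-|Y_j-Y_m|}{h}\right),
\qquad
\hat\pi(i)\in\argmax_{j\in[N]}S(i,j).
\end{equation}
The score depends only on the two profiles, and direct evaluation of all scores takes $O(N^4)$ operations. Scoring matches by the agreement of distances is an old idea; see \cite{LH}. What matters here is that the Fourier transform of $\psi$ vanishes near zero.

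\begin{theorem}
\label{thm:bandpass}
Let $\mu,\mu_o,\nu_o$ be arbitrary Gaussian mixtures. Let $n\le N\le n^{1+\gamma}$ for a fixed $\gamma<2/(2d-1)$. Add $N-n$ independent outliers to each cloud in \eqref{eq:model}, drawn from $\mu_o$ and $T_\#\nu_o$, respectively, and relabel the points arbitrarily. Let $h=(nN)^{-1/d}\log n$. If
\[
\sigma=o\big((nN)^{-1/d}\big),
\]
then with probability tending to one, the rule \eqref{eq:score} matches all $n$ inliers correctly.
\end{theorem}

When $N=O(n)$, the condition reads $\sigma=o(n^{-2/d})$, which by Proposition \ref{prop:info} is necessary even without outliers. No separation between the inlier and outlier distributions is needed. For instance, we may take $\mu=\mu_o=\nu_o=\cN(0,I_d)$. The proportion of inliers may also vanish at a polynomial rate.

\section{Conclusion}

For the distributions considered here, one effective dimension determines both the estimation rate of the distance profile distance and the noise threshold of distance profile matching, with opposite effects. The choice of discrepancy changes the exponent of the threshold. The usual orders $p=1$ and $p=2$ are the worst among $p\in[1,\infty]$, while a band-pass comparison is optimal.

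We have not determined the logarithmic factors for $p\ge2$ or the dependence of the constants on $d$. We also have no matching upper bound for mixtures with repeated variances, whose profiles can degenerate further, and we do not claim that the range of $N$ in Theorem \ref{thm:bandpass} is the largest possible.

\appendix
\section{Proofs}
\label{sec:proofs}

Let $\P'$ and $\E'$ denote probability and expectation given $\theta_1,\theta_2$. All bounds are uniform in these two points. With $\upsilon$ the uniform probability measure on the unit sphere, the density of $\mu_x$ is
\begin{equation}
\label{eq:polar}
f_x(z)=\int F_x(z,\omega)\dd\upsilon(\omega),\qquad F_x(z,\omega)=|\mathbb S^{d-1}|\,z^{d-1}f(x+z\omega).
\end{equation}
Given $x,x'$, we write $L=2+|x|+|x'|$, $\delta=|x-x'|$, $w=W_1(\mu_x,\mu_{x'})$, and
\[
v_y(z)=1\{|x-y|\le z\}-1\{|x'-y|\le z\},\qquad V=\sum_{\ell=1}^nv_{\theta_\ell}.
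\]
Since $L\ge2$, constant factors can be absorbed into $L^C$. We use two standard facts about the real line: $W_1$ is the $L^1$ distance between distribution functions, and the monotone coupling is optimal for every $p$. In particular, $H_1(x,x')=\|V\|_{L^1}/n$.

\subsection{Proof of Proposition \ref{prop:dim}}

\begin{proof}
In this proof, $\epsilon$ and $\delta$ are the parameters in \eqref{eq:sep}. Surface area is monotone on convex bodies, so the boundary of a convex set in $\R^k$ has area at most $C\delta^{k-1}$ inside any ball of radius $\delta$.

(a) Let $g(x)=\int|x-y|\dd\mu(y)$ be the mean of $\mu_x$, so that $|g(x)-g(x')|\le W_1(\mu_x,\mu_{x'})$. The Hessian of $g$ is the convolution of $f$ with the locally integrable kernel $(I_d-yy^\top/|y|^2)/|y|$. It is therefore continuous and positive definite. Since $g$ tends to infinity, it has a unique minimizer $x_0$. Integrating the Hessian along rays from $x_0$ gives $|\nabla g(x)|\ge c(1\wedge|x-x_0|)$.

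At the cost of a factor $2$, we count only the pairs with $|\nabla g(x')|\ge|\nabla g(x)|$. Fix $x\ne x_0$. By the coarea formula and the convexity of $g$, the admissible points $x'$ have volume at most
\[
\frac1{|\nabla g(x)|}\int_{g(x)-\epsilon}^{g(x)+\epsilon}\mathrm{Area}\{x':g(x')=s,\ |x'-x|\le\delta\}\dd s\le\frac{C\epsilon\delta^{d-1}}{|\nabla g(x)|}.
\]
Integrating over $x\in B_R$ gives \eqref{eq:sep} with $r=1$.

(b) The symmetry is clear. For $x,x'\in B_R$, let $u_k=|x-c_k|^2$ and $u_k'=|x'-c_k|^2$. We claim that
\begin{equation}
\label{eq:inverse}
|u-u'|\le R^CW_1(\mu_x,\mu_{x'}).
\end{equation}
Let $\Psi(b)=\int e^{-bz^2}\dd(\mu_x-\mu_{x'})(z)$. For $b\in[0,1]$, the integrand is $1$-Lipschitz, so $|\Psi(b)|\le W_1(\mu_x,\mu_{x'})$. The Gaussian integral gives
\[
\int e^{-bz^2}\dd\mu_x(z)=\sum_{k=1}^tq_k(1+2bs_k^2)^{-d/2}\exp\left(-\frac{bu_k}{1+2bs_k^2}\right).
\]
Hence $\Psi=\sum_k(u_k-u_k')\Psi_k$, where
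\[
\Psi_k(b)=-q_kb\,(1+2bs_k^2)^{-d/2-1}\int_0^1\exp\left(-b\,\frac{\tau u_k+(1-\tau)u_k'}{1+2bs_k^2}\right)\dd\tau .
\]
For every $(u,u')\in[0,\infty)^{2t}$, the germs of $\Psi_1,\ldots,\Psi_t$ at $0$ are linearly independent. Indeed, given a nontrivial relation, let $k$ have the largest variance among the terms that occur. The relation extends analytically to $(-1/(2s_k^2),0)$. At the left endpoint, $|\Psi_k|$ tends to infinity while the other terms remain bounded, a contradiction.

The Taylor coefficients of the $\Psi_k$ are polynomials in $(u,u')$. They form an infinite matrix with $t$ columns, which has rank $t$ throughout $[0,\infty)^{2t}$. By Hilbert's basis theorem, finitely many of its $t\times t$ minors generate the ideal of all of them. Hence, for some fixed $m$, the submatrix $\Gamma(u,u')$ of coefficients of order at most $m$ also has rank $t$ throughout this set. A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially \cite[Proposition 2.6.2]{BCR}. Applying this to $1/\det(\Gamma^\top\Gamma)$ and using $|u|,|u'|\le CR^2$, we see that the smallest singular value of $\Gamma$ is at least $R^{-C}$.

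Now let $0<b_0\le cR^{-2}$. By the equivalence of norms on polynomials of degree at most $m$, the Taylor polynomial of $\Psi$ of order $m$ has supremum norm at least $cb_0^mR^{-C}|u-u'|$ on $[0,b_0]$. The $\Psi_k$ are holomorphic and bounded by $C$ on the disc $|b|\le2cR^{-2}$, so Cauchy's estimates bound the remainder by $C(R^2b_0)^{m+1}|u-u'|$. Taking $b_0$ to be a sufficiently large negative power of $R$ proves \eqref{eq:inverse}.

Move the origin to $c_1$ and write $x=(x_\parallel,x_\perp)\in\R^{r-1}\times\R^{d-r+1}$, where the centers span the first factor. We have $u_1=|x|^2$ and $u_k-u_1=|c_k|^2-2\langle c_k,x_\parallel\rangle$. By \eqref{eq:inverse}, the inequality $W_1(\mu_x,\mu_{x'})\le\epsilon$ therefore implies
\[
|x_\parallel-x_\parallel'|\le R^C\epsilon,\qquad \big||x_\perp|-|x_\perp'|\big|\le R^C\epsilon/|x_\perp|.
\]
For fixed $x$, the points $x'$ within distance $\delta$ that satisfy these bounds have volume at most $R^C\epsilon^r\delta^{d-r}/|x_\perp|$. Since $d-r+1\ge2$, integration over $x\in B_R$ gives \eqref{eq:sep}.
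\end{proof}

\subsection{Proof of Proposition \ref{prop:rate}}

\begin{proof}
Let $\mathfrak T'=\inf_\gamma\int W_1(\mu_x,\mu_{x'})\dd\gamma$, where $\gamma$ couples $\mu$ and $\hat\mu$. It differs from $\mathfrak T_1(\mu,\hat\mu)$ by at most $\frac1n\sum_iW_1(\mu_{\theta_i},\hat\mu_{\theta_i})$. Given $\theta_i=x$, the $i$th summand has mean at most
\[
\frac1{\sqrt n}\int_0^\infty\sqrt{\mu_x((z,\infty))}\dd z+\frac1n\int z\dd\mu_x(z)\le\frac{C(1+|x|)}{\sqrt n}.
\]
Since $r\ge3$, it suffices to show that $\E\mathfrak T'\asymp n^{-1/r}$.

In coordinates adapted to the symmetry, let $\chi(x)=(x_\parallel,|x_\perp|)\in\R^r$. Symmetry and \eqref{eq:lip} give $W_1(\mu_x,\mu_{x'})\le|\chi(x)-\chi(x')|$. Couplings of $\chi_\#\mu$ and $\chi_\#\hat\mu$ lift by disintegration, so $\mathfrak T'\le W_1(\chi_\#\mu,\chi_\#\hat\mu)$. For a law on $\R^r$ with $r\ge3$ and all moments finite, the expected empirical $W_1$ error is $O(n^{-1/r})$ \cite[Theorem 1]{FG}.

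Conversely, let $\theta\sim\mu$ be independent of the sample. Applying \eqref{eq:sep} with $\delta=2R$ on dyadic shells and using the decay of $f$, we obtain $\P(W_1(\mu_\theta,\mu_{\theta_1})\le\epsilon)\le C\epsilon^r$. Thus
\[
\E\mathfrak T'\ge\E\min_iW_1(\mu_\theta,\mu_{\theta_i})\ge\epsilon(1-Cn\epsilon^r),
\]
and we take $\epsilon=cn^{-1/r}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:geometry}}

\begin{proof}
It suffices to prove the conditional bounds. We abbreviate $H_p=H_p(x,x')$. Since $f$ is positive, $c_0:=\inf_x\mu_x((1,\infty))>0$.

(a) Let $s=\sqrt{\delta/n}$, $\bar v=\int v_y\dd\mu(y)$, and $Z=\|V/n-\bar v\|_{L^1}$, so that $|H_1-w|\le Z$. The function $v_y$ is supported in $[0,L+|y|]$ and has $L^1$ norm at most $\delta$. For $\theta\sim\mu$, the variance bound and the Cauchy-Schwarz inequality give
\[
\E'Z\le\frac{4\delta}n+\frac1{\sqrt n}\int_0^\infty\sqrt{\E|v_\theta(z)|}\dd z
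\le\frac{4\delta}n+\frac1{\sqrt n}\left(\E\int_0^\infty(1+z)^2|v_\theta(z)|\dd z\right)^{1/2}\le CLs.
\]
This proves the bound on the mean. Changing one sample point changes $Z$ by at most $2\delta/n$. As $\delta\le L$, McDiarmid's inequality gives $\E'Z^{2K}\le L^Cs^{2K}$. Hence
\begin{equation}
\label{eq:bias}
\P'(H_1\le\epsilon)\le\P'(Z\ge w/2)\le L^C(s/w)^{2K}\qquad\text{if } w\ge2\epsilon .
\end{equation}
Next, $\mu_x([1,CL])\ge c_0/2$, so some $z_0\in[1,CL]$ has $f_x(z_0)\ge c/L$. Lemma \ref{lem:anti} with $a=n\epsilon$ yields
\begin{equation}
\label{eq:rough}
\P'(H_1\le\epsilon)\le L^C(n\epsilon^2/\delta)^K=L^C(\epsilon/s)^{2K}.
\end{equation}
The geometric mean of \eqref{eq:bias} and \eqref{eq:rough} bounds the probability by $L^C(\epsilon/w)^K$, and this bound is trivial if $w<2\epsilon$. A probability is at most its square root, so \eqref{eq:rough} also bounds it by $L^C(\epsilon/s)^K$. As $D\le2(w\vee s)$, part (a) follows.

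(b) Let $b=\epsilon(n\epsilon)^\beta\ge1/n$, and note that $b^{1-1/p}=n^{1/p}\epsilon$. If $b\ge1$, the claim is trivial because $\delta\le L$. Otherwise, let $\tau=c_0/(nb)\in[c_0/n,c_0]$, and choose $z_*\ge1$ such that
\[
\mu_x((z_*,\infty))\vee\mu_{x'}((z_*,\infty))=\tau .
\]
We may assume that $x$ attains the maximum. For $L'=L+C\sqrt{\log n}$, we have $\mu_x((L',\infty))\le\tau/2$. Thus some $z_0\in[z_*,L']$ has $f_x(z_0)\ge\tau/(2L')$.

Let $m$ be the total number of distances $|x-\theta_\ell|$ and $|x'-\theta_\ell|$ that exceed $z_*$. It is at most $4$ plus two binomial variables, each with mean at most $1/b$. By the Chernoff bound, $m\le C(\log n)/b$ except with probability $n^{-K}\le(Lb/\delta)^K$. In the monotone coupling of the two empirical profiles, at most $m$ pairs have an endpoint beyond $z_0$. If the bound on $m$ holds and $H_p\le\epsilon$, then H\"older's inequality gives
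\[
\int_{z_0}^\infty|V(z)|\dd z\le m^{1-1/p}n^{1/p}H_p\le C\log n.
\]
Apply Lemma \ref{lem:anti} with $a=C\log n$, and use $nf_x(z_0)\ge c/(L'b)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:info}}

\begin{proof}
Fix $\eta\in(0,1/10]$, and let $\lambda=c_\eta(\sigma\wedge n^{-1/d})$ with $c_\eta\le1$ small. Call $(i,j)$ a candidate if $|\theta_i|\le1$, $|\theta_i-\theta_j|\le\lambda$, and the first coordinate of $\theta_i$ is smaller than that of $\theta_j$. Declare every candidate good. Lemma \ref{lem:count} applies with $\bar Q\asymp n^2\lambda^d$. It provides $J$ disjoint pairs, which we choose as a function of the $\theta_i$.

Reveal $T$, all the $\theta_i$, and $\pi^*$ up to transpositions within these pairs. What remains unknown is $J$ independent fair bits. The evidence on each bit is an independent observation from one of two Gaussians with covariance $\sigma^2I_{2d}$, whose means are at most $\sqrt2\sigma$ apart. Its Bayes error is at least $\P(\cN(0,1)>1/\sqrt2)>1/5$. Thus $\E\,\Err\ge\E J/5$ and $\P(\Err=0)\le\E(4/5)^J$. The first two claims follow from Lemma \ref{lem:count} with $\eta=1/10$. If $n^2\sigma^d\to\infty$, the lemma gives $\limsup\P(\Err=0)\le4\eta+16\eta$ for every $\eta$, which proves the last claim.
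\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The distances and the law of the noise are invariant under isometries, and the arguments below allow arbitrary tie-breaking. We may therefore take $T$ and $\pi^*$ to be the identity. Let
\[
\Xi=\Big(\frac1n\sum_\ell|\xi_\ell|^p\Big)^{1/p}+\Big(\frac1n\sum_\ell|\zeta_\ell|^p\Big)^{1/p},
\]
with maxima when $p=\infty$. Coupling each noisy point with its location gives
\begin{equation}
\label{eq:perturb}
|W(i,j)-H_p(X_i,Y_j)|\le\sigma\Xi .
\end{equation}
Recall also that $H_p$ is a pseudometric, and that it is bounded by the Euclidean distance by \eqref{eq:lip}.

\medskip\noindent\emph{Step 1: Few pairs have close profiles.} Suppose that $\mu$ is $r$-separating. We claim that
\begin{equation}
\label{eq:smallball}
\P(H_p(\theta_1,\theta_2)\le\epsilon)\le\kappa_n\epsilon^r\lambda_p(\epsilon)^{d-r}\qquad\text{for all }\epsilon\ge1/n.
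\end{equation}
Let $b=\epsilon(n\epsilon)^\beta$. By Theorem \ref{thm:geometry} and $H_p\ge H_1$, the probability given $(\theta_1,\theta_2)=(x,x')$ is at most
\[
\kappa_nL^C\max\{1,\ w/\epsilon,\ \delta/b\}^{-(d+1)}.
\]
Consider the pairs for which this maximum lies in $[2^{j-1},2^j)$ and $L$ lies in $[2^{k-1},2^k)$. They satisfy $w\le2^j\epsilon$ and $\delta\le2^jb\wedge2^k\le2^{j+k}\lambda_p(\epsilon)$, and $f(x)f(x')\le Ce^{-c4^k}$. By \eqref{eq:sep}, they contribute at most $\kappa_n2^{Ck}e^{-c4^k}2^{-j}\epsilon^r\lambda_p(\epsilon)^{d-r}$. Summing over $j,k\ge1$ proves \eqref{eq:smallball}.

\medskip\noindent\emph{Step 2: Proof of (a).} Let $G_i=\Xi+|\xi_i|+|\zeta_i|$ and $G_{ij}=1+3G_i+G_j$. By \eqref{eq:perturb},
\begin{equation}
\label{eq:costs}
W(i,i)\le\sigma G_i,\qquad H_p(\theta_i,\theta_j)\le W(i,j)+\sigma(G_i+G_j).
\end{equation}
We show that both rules satisfy
\begin{equation}
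\label{eq:errbound}
\Err\le\sum_{i\ne j}G_{ij}^{\tilde p}\,1\{H_p(\theta_i,\theta_j)\le\sigma G_{ij}\}.
\end{equation}
For the nearest-profile rule, $\hat\pi(i)=j$ implies $W(i,j)\le W(i,i)$, and \eqref{eq:errbound} follows from \eqref{eq:costs}. For the assignment rule, $\hat\pi$ permutes the set $\cE$ of mismatched indices, and it costs no more on $\cE$ than the identity does. By \eqref{eq:costs} and Minkowski's inequality, $\sum_{i\in\cE}H_p(\theta_i,\theta_{\hat\pi(i)})^{\tilde p}\le\sum_{i\in\cE}(3\sigma G_i)^{\tilde p}$. Hence
\[
|\cE|\le\sum_{i\in\cE}\Big(1+(3G_i)^{\tilde p}-\big(H_p(\theta_i,\theta_{\hat\pi(i)})/\sigma\big)^{\tilde p}\Big).
\]
The $i$th summand is at most the term indexed by $(i,\hat\pi(i))$ in \eqref{eq:errbound}.

The variable $G_{12}$ is independent of the locations. Each of its moments is bounded if $p<\infty$, and is at most a power of $\log n$ if $p=\infty$. Also, $\lambda_p(G\sigma)\le G^2\lambda_p(\sigma)$ for $G\ge1$. Thus \eqref{eq:smallball} and \eqref{eq:errbound} give $\E\,\Err\le\kappa_n\Lambda\,\E G_{12}^{\tilde p+2d}$, as required. The right-hand side of \eqref{eq:errbound} is nondecreasing in $\sigma$. For $\sigma<1/n$, we may therefore use the bound at $1/n$, where $\Lambda=n^{2-d}$.

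\medskip\noindent\emph{Step 3: Pairs that force an error.} Suppose that $\mu$ is $r$-symmetric. For $p=\infty$, we have $\Lambda=n^2\sigma^d$, so (b) follows from Proposition \ref{prop:info}. Let $p<\infty$. As in \cite{KNW,WWXY}, we look for transpositions that lower the cost. Here the two points may be much farther apart than $\sigma$.

Place the origin in the fixed subspace, and write points as $(u,\rho\omega)$ with $u\in\R^{r-1}$, $\rho\ge0$, and $\omega\in\mathbb S^{d-r}$. We identify $\omega$ with $(0,\omega)$. The population profile does not depend on $\omega$. Choose $R_0$ with $\mu(B_{R_0})\ge0.95$. Then choose $R\ge2$ so that $\partial_\rho|(u,\rho\omega)-y|\ge0.9$ whenever $|u|\le1$, $\rho\ge R$, and $y\in B_{R_0}$. Set
\[
\Xi_0=2(\E|\xi_1|^p)^{1/p}+1,\qquad M=6\Xi_0+26.
\]
Let $\mathcal G$ be the event that $\Xi\le\Xi_0$ and at least $0.9n$ locations lie in $B_{R_0}$.

Write $\theta_i=(u_i,\rho_i\omega_i)$, and let $\lambda\in(0,1]$ be a parameter to be chosen. Call $(i,j)$ a candidate if
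\begin{gather*}
|u_i|\le1,\quad\rho_i\in[R,R+1],\quad|u_i-u_j|\le\sigma,\quad|\rho_i-\rho_j|\le\sigma,\quad|\omega_i-\omega_j|\le\lambda,\\
|\xi_i|\le1,\quad|\zeta_j|\le1,\quad|\zeta_i-M\omega_i|\le1,\quad|\xi_j-M\omega_j|\le1.
\end{gather*}
Since $M>2$, the pairs $(i,j)$ and $(j,i)$ cannot both be candidates. For a candidate, define
\[
x=(u_i,\rho_i\omega_i),\quad x'=(u_i,\rho_i\omega_j),\quad y=x+M\sigma\omega_i,\quad y'=x'+M\sigma\omega_j .
\]
Then $\mu_x=\mu_{x'}$ and $\mu_y=\mu_{y'}$. Moreover, $|X_i-x|$ and $|Y_i-y|$ are at most $\sigma$, while $|Y_j-x'|$ and $|X_j-y'|$ are at most $3\sigma$.

Call the candidate good if $\mathcal G$ holds, $H_p(x,x')\le\sigma$, and $H_p(y,y')\le\sigma$. In that case, \eqref{eq:perturb} gives
\[
W(i,j)+W(j,i)\le2(\Xi_0+5)\sigma .
\]
On the other hand, on $\mathcal G$, the mean of $\hat\mu_y$ exceeds that of $\hat\mu_x$ by at least $(0.81-0.1)M\sigma$. Thus $H_p(x,y)\ge M\sigma/2$, and
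\[
W(i,i)\ge(M/2-2-\Xi_0)\sigma=(2\Xi_0+11)\sigma>W(i,j)+W(j,i).
\]
The nearest-profile rule therefore mismatches $i$. The assignment rule mismatches $i$ or $j$, since otherwise transposing them would lower its cost. Hence $\Err\ge J$, where $J$ is the largest number of disjoint good pairs.

\medskip\noindent\emph{Step 4: Proof of (b).} A given pair is a candidate with probability $\asymp\sigma^r\lambda^{d-r}$, because $f$ is bounded above and below on bounded sets and the noise conditions have a fixed positive probability. Given the data $(\theta,\xi,\zeta)$ of either endpoint, the probability is at most $C\sigma^r\lambda^{d-r}$. Fix $\eta\in(0,1/10]$. With $\kappa_n'$ as in Lemma \ref{lem:upper}, let
\[
\lambda=c_\eta\min\big\{\lambda_p(\sigma)/\kappa_n',\ (n\sigma^r)^{-1/(d-r)}\big\}.
\]
For small $c_\eta$, we have $Cn\sigma^r\lambda^{d-r}\le\eta$.

Now condition on the data of a candidate pair. The points $x,x',y,y'$ lie in a fixed ball, and $|x-x'|$ and $|y-y'|$ are at most $(R+1+M)\lambda$. For small $c_\eta$, Lemma \ref{lem:upper} shows that each of $H_p(x,x')$ and $H_p(y,y')$ exceeds $\sigma$ with probability at most $\eta/3$. By the law of large numbers, $\mathcal G$ fails with conditional probability at most $\eta/3$ for large $n$.

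Lemma \ref{lem:count} therefore applies, with $\bar Q\ge c_\eta'(n\wedge\Lambda)/(\kappa_n')^{d}$. Taking $\eta=1/10$ gives the first two claims of (b). If $\Lambda/\kappa_n\to\infty$, then $\bar Q\to\infty$, so $\limsup\P(\Err=0)\le20\eta$ for every $\eta$. This proves the last claim.
\end{proof}

\subsection{Proof of Corollary \ref{cor:threshold}}

\begin{proof}
We have $\Lambda=\min\{n^2\sigma^r,\ n^{2+\beta(d-r)}\sigma^{d+\beta(d-r)}\}$. This equals $1$ at $\sigma=n^{-\alpha}$ and $n$ at $\sigma=n^{-\alpha'}$, where $\alpha,\alpha'\in(0,1)$. Multiplying $\sigma$ by $s\ge1$ multiplies $\Lambda$ by a factor between $s$ and $s^{2d}$. Parts (a) and (b) now follow from Theorem \ref{thm:main} and Markov's inequality. For (c), a union bound and \eqref{eq:smallball} give $\P(\Phi\le\sigma)\le C\Lambda$. A good pair in Step 3 satisfies $H_1(\theta_i,\theta_j)\le3\sigma$, so Step 4 gives $\P(\Phi>3\sigma)\le20\eta+C_\eta/(n\wedge\Lambda)$. Take $\sigma=sn^{-\alpha}$, with $s$ small in the first bound and large in the second.
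\end{proof}

\subsection{Proof of Theorem \ref{thm:bandpass}}

\begin{proof}
We may take $T$ and $\pi^*$ to be the identity and give the inliers the labels $1,\ldots,n$. The pairs $(X_\ell,Y_\ell)$, $\ell\in[N]$, are then independent. With probability tending to one, all points and all $\xi_i,\zeta_i$ have norm at most $C\sqrt{\log n}$. In this proof, $\lesssim$ hides powers of $\log n$.

The function $\psi$ is the characteristic function of a law supported on $\{t:1\le|t|\le5\}$. It satisfies $|\psi(s)|\le1\wedge s^{-2}$ and $1-\psi(s)\asymp1\wedge s^2$. For a fresh inlier pair $(X,Y)=(\theta+\sigma\xi,\theta+\sigma\zeta)$, let
\[
\Delta(x,y)=1-\E\,\psi\big((|x-X|-|y-Y|)/h\big).
\]

\noindent\emph{Step 1: Concentration of the score.} We show that for some $c_1>0$, with probability tending to one,
\begin{equation}
\label{eq:conc}
|S(i,j)/n-1+\Delta(X_i,Y_j)|\le n^{-2c_1}\qquad\text{for all } i\in[n],\ j\in[N].
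\end{equation}
Condition on the data with indices $i$ and $j$, and suppose that $x=X_i$ and $y=Y_j$ have norm at most $C\sqrt{\log n}$. For $\ell,m\notin\{i,j\}$, let $a_\ell=|x-X_\ell|$ and $b_m=|y-Y_m|$. Each has a density $\phi$ of the form \eqref{eq:polar}, with $f$ replaced by the density of a Gaussian mixture. Thus $\phi^{(k)}(0)=0$ for $k\le d-2$, and $\|\phi\|_\infty+|\phi^{(d-1)}(0)|+\|\phi^{(d)}\|_{L^1}\lesssim1$. Integrating by parts $d$ times shows that the Fourier transform of $\phi$ is $\lesssim|t|^{-d}$ in modulus. Consequently, uniformly in $s\in\R$,
\begin{equation}
\label{eq:proj}
\big|\E\psi((s-a_\ell)/h)\big|\lesssim h^d,\qquad\E\psi^2((s-a_\ell)/h)\lesssim h,
\end{equation}
and the same bounds hold for $b_m$.

Fix $K\ge2$, and write $\|\cdot\|_K$ for the conditional $L^K$ norm. Consider first the terms of \eqref{eq:score} with $\ell=m$ or with an index in $\{i,j\}$. Apart from at most four constant terms, they form at most five sums, each consisting of independent variables bounded by $1$. By Hoeffding's inequality, their total deviates from its mean by $O(\sqrt N)$ in $L^K$. By \eqref{eq:proj}, this mean differs from $n(1-\Delta(x,y))$ by $\lesssim1+Nh^d$.

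For the remaining terms $k_{\ell m}=\psi((a_\ell-b_m)/h)$, define
\[
\bar k_{\ell m}=k_{\ell m}-\E[k_{\ell m}\mid a_\ell]-\E[k_{\ell m}\mid b_m]+\E k_{\ell m}.
\]
By \eqref{eq:proj}, replacing every $k_{\ell m}$ by $\bar k_{\ell m}$ changes the sum by $\lesssim N^2h^d\lesssim N/n$. Given $b_m$, the variable $M_m=\sum_{\ell<m}\bar k_{\ell m}$ is a sum of independent, centered, bounded terms with total variance $\lesssim Nh$. Rosenthal's inequality gives $\|M_m\|_K\lesssim\sqrt{Nh}+1$. The $M_m$ are martingale differences, so Burkholder's inequality gives $\|\sum_mM_m\|_K\le C(\sum_m\|M_m\|_K^2)^{1/2}$; see \cite[Chapter 2]{HH} for both inequalities. The terms with $\ell>m$ are treated in the same way. Since $h\ge N^{-2/3}$, we conclude that
\[
\|S(i,j)-n(1-\Delta(x,y))\|_K\lesssim N\sqrt h\lesssim n^{1-3c_1},\qquad 3c_1=\frac{2-(2d-1)\gamma}{2d}>0.
\]
Markov's inequality with a large $K$ and a union bound prove \eqref{eq:conc}.

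\medskip\noindent\emph{Step 2: Location of the maximum.} With $L=2+|x|+|y|$, we have
\begin{equation}
\label{eq:Delta}
c\left(1\wedge\frac{|x-y|^2}{L^2h^2}\right)-\frac{C\sigma^2}{h^2}\le\Delta(x,y)\le C\,\frac{|x-y|^2+\sigma^2}{h^2}.
\end{equation}
The upper bound follows from the triangle inequality. For the lower bound, note that $|x-\theta|^2-|y-\theta|^2$ is affine in $\theta$, with a gradient of norm $2|x-y|$. Hence $\big||x-\theta|-|y-\theta|\big|\ge c|x-y|/L$ on a subset of $B_1$ of $\mu$-measure at least $c$. The inequality $1\wedge s^2\ge\frac12(1\wedge t^2)-(s-t)^2$ then accounts for the noise.

Let $G_i=1+|\xi_i|+|\zeta_i|$ and $\sigma'=\sigma+hn^{-c_1}=o((nN)^{-1/d})$. Suppose that \eqref{eq:conc} and the norm bounds hold, and that $S(i,j)\ge S(i,i)$ for some $i\le n$ and $j\ne i$. By \eqref{eq:Delta},
\[
1\wedge\frac{|X_i-Y_j|}{Lh}\le\frac{CG_i\sigma'}h,\qquad L=2+|X_i|+|Y_j|.
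\]
The right-hand side of the inequality is $o(1)$, so $|X_i-Y_j|\le CLG_i\sigma'\le1$. It follows that
\[
|X_i-Y_j|\le C(1+|X_i|)G_i\sigma'.
\]
Since $Y_j$ is independent of $(X_i,G_i)$ and has a bounded density, this last event has probability at most $C(\sigma')^d$. The sum over all pairs is at most $CnN(\sigma')^d=o(1)$.
\end{proof}

\section{Lemmas}
\label{sec:lemmas}

We keep the notation of Appendix \ref{sec:proofs}. The first two lemmas bound the fluctuations of empirical profiles from below and from above. The third is a standard second-moment count.

\begin{lemma}
\label{lem:anti}
Fix $K\in\N$. For $x\ne x'$, $z_0\ge1$, $a\ge1$, and $M=L+z_0$,
\[
\P'\left(\int_{z_0}^\infty|V(z)|\dd z\le a\right)\le M^C\left(\frac{a^2}{n\delta f_x(z_0)}\right)^K.
\]
\end{lemma}

\begin{proof}
Let $m=2K$, and let $I_k=z_0+[2k-1,2k]/(2mM)$ for $k\in[m]$. Draw $z_k$ uniformly from $I_k$, independently of the sample. If the integral is at most $a$, then $\sum_k|V(z_k)|$ has mean at most $2mMa$. With probability at least $1/2$, the vector $(V(z_k))_{k\le m}$ is then one of the at most $(9mMa)^m$ integer points of $[-4mMa,4mMa]^m$. It therefore suffices to show, for fixed $z_k\in I_k$, that every atom of this vector has mass at most $M^C(n\delta f_x(z_0))^{-K}$.

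By Assumption \ref{a:regular}, $\log F_x$ is $CM$-Lipschitz in $z\in[z_0,z_0+2/M]$ and $CM^2$-Lipschitz in $\omega$. Averaging over a cap of radius $M^{-2}$ for the second bound, we obtain, for such $z$,
\begin{equation}
\label{eq:harnack}
F_x(z,\omega)\asymp F_x(z_0,\omega),\qquad F_x(z_0,\omega)\le CM^{2d-2}f_x(z_0).
\end{equation}
Let $h=c\delta M^{-2d}$ with $c$ small, so that $h\le1/(8mM)$. Let $\Omega_k$ be the set of directions $\omega$ for which $|x+z_k\omega-x'|$ differs by more than $h$ from each of $z_1,\ldots,z_m$. Since
\[
|x+z_k\omega-x'|^2=\delta^2+z_k^2+2z_k\langle x-x',\omega\rangle
\]
and $z_j\le2z_k$, the complement of $\Omega_k$ lies in $m$ slabs of width at most $4h/\delta$. The one-dimensional marginals of $\upsilon$ have bounded densities because $d\ge3$, so $\upsilon(\Omega_k^c)\le Ch/\delta$. By \eqref{eq:harnack} and the choice of $h$, the disjoint sets
\[
E_k=\{x+z\omega:\ \omega\in\Omega_k,\ |z-z_k|\le h\}
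\]
therefore satisfy $\mu(E_k)\ge chf_x(z_0)$.

For $y=x+z\omega\in E_k$, all the indicators $1\{|x'-y|\le z_j\}$ are determined by $(k,\omega)$, and so are the indicators $1\{|x-y|\le z_j\}$ with $j\ne k$. Among $\theta_3,\ldots,\theta_n$, reveal the points outside $\bigcup_kE_k$, and reveal only $(k,\omega)$ for the others. Let $n_k$ be the number of these points in $E_k$. Conditionally, the coordinates $V(z_k)$ are independent. Each is a constant plus a sum of $n_k$ independent Bernoulli variables, whose parameters lie in $[c,1-c]$ by \eqref{eq:harnack}. By the Berry-Esseen theorem, such a sum has no atom larger than $C(1+n_k)^{-1/2}$. H\"older's inequality and the Chernoff bound for the binomial variables $n_k$ now bound every atom of the vector by
\[
C\,\E'\prod_{k=1}^{2K}(1+n_k)^{-1/2}\le C\max_k\E'(1+n_k)^{-K}\le C(nhf_x(z_0))^{-K}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:upper}
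Fix $p\in[1,\infty)$ and $R,\eta>0$. Let $\kappa_n'=1$ if $p<2$, and let $\kappa_n'=(\log n)^2$ otherwise. There is $c>0$ such that $\P'(H_p(x,x')>\sigma)\le\eta$ whenever $x,x'\in B_R$, $\mu_x=\mu_{x'}$, and $\delta\le c\lambda_p(\sigma)/\kappa_n'$.
\end{lemma}

\begin{proof}
We first show that for $0<\gamma\le1/2$, $s=2-\gamma$, and $0<\delta\le\sqrt\gamma$,
\begin{equation}
\label{eq:moment}
\E'H_s^s\le C\gamma^{-3/2}(\delta/n)^{s/2},
\end{equation}
with $C$ independent of $\gamma$. Let $a_\ell=|x-\theta_\ell|$ and $a_\ell'=|x'-\theta_\ell|$ for $\ell\ge3$, and let $a_{(k)},a_{(k)}'$ be their order statistics. Then $nH_s^s\le2\delta^s+\sum_k|a_{(k)}-a_{(k)}'|^s$, and $\delta^s\le n(\delta/n)^{s/2}$. By symmetry, it suffices to bound the positive parts. The identity $t_+^s=s(s-1)\int_0^\infty h^{s-2}(t-h)_+\dd h$ gives
\[
\sum_k(a_{(k)}'-a_{(k)})_+^s=s(s-1)\int_0^\infty\!\!\int_0^\delta h^{s-2}\,U(z,h)_+\dd h\dd z,
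\]
where $U(z,h)=\sum_{\ell\ge3}(1\{a_\ell\le z\}-1\{a_\ell'\le z+h\})$. The range $h>\delta$ is absent because $|a_\ell-a_\ell'|\le\delta$.

Since $\mu_x=\mu_{x'}$, the mean of $U$ is $-m$, where $m=(n-2)\mu_x((z,z+h])$. A summand can equal $1$ only if $a_\ell\in(z-\delta,z]$. Hence
\[
\Var U\le m+2(n-2)\mu_x((z-\delta,z]).
\]
By \eqref{eq:polar} and Assumption \ref{a:regular}, we have $f_x(z)\le Ce^{-cz^2}$, and $f_x(z_1)\le Ce^{C\delta z_1}f_x(z_2)$ whenever $0<z_1\le z_2\le z_1+2\delta$. It follows that $\Var U\le Cn\delta e^{-cz^2}$ and $(\Var U)/m\le Ce^{C\delta z}\delta/h$. Using $U_+\le|U+m|$ and $U_+\le(U+m)^2/m$, we obtain
\[
\E'U_+\le Ce^{C\delta z}\min\big\{\sqrt{n\delta}\,e^{-cz^2},\ \delta/h\big\}.
\]
For any $b>0$, we have $\int_0^\infty h^{s-2}(b\wedge\delta/h)\dd h\le2\gamma^{-1}\delta^{1-\gamma}b^\gamma$. The expected double integral is thus at most
\[
C\gamma^{-1}n^{\gamma/2}\delta^{1-\gamma/2}\int_0^\infty e^{C\delta z-c\gamma z^2}\dd z\le C\gamma^{-3/2}\,n(\delta/n)^{s/2},
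\]
which proves \eqref{eq:moment}.

If $p<2$, take $\gamma=\frac12\wedge(2-p)$. Then $H_p\le H_s$ and $\delta\le c(1\wedge n\sigma^2)$, so Markov's inequality completes the proof. If $p\ge2$, take $\gamma=1/\log n$. The monotone coupling moves no mass farther than $\delta$, so
\[
\E'H_p^p\le\delta^{p-s}\,\E'H_s^s\le C(\log n)^{3/2}\delta^{p-1}/n\le Cc^{p-1}\sigma^p.
\]
Markov's inequality applies again.
\end{proof}

\begin{lemma}
\label{lem:count}
Let $U_1,\ldots,U_n$ be i.i.d.\ and $0<\eta\le1/10$. For $i\ne j$, call $(i,j)$ a candidate if $(U_i,U_j)$ lies in a fixed measurable set. Suppose that $(i,j)$ and $(j,i)$ are never both candidates, and that given either $U_i$ or $U_j$, the pair $(i,j)$ is a candidate with probability at most $\eta/n$. Suppose also that each pair, given that it is a candidate, is declared good with probability at least $1-\eta$, by a rule that may use all the data. Let $\bar Q$ be the expected number of candidates, and let $J$ be the largest number of disjoint good pairs. Then
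\[
\E J\ge\frac{\bar Q}2,\qquad\P(J\ge1)\ge\frac{\bar Q}{4(\bar Q+2)},\qquad\P\Big(J\le\frac{\bar Q}4\Big)\le20\eta+\frac8{\bar Q}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the number of candidates. Let $Q'$ be the number of candidates that are not good or share an index with another candidate, so that $Q-Q'\le J\le Q$. Given a candidate, the expected number of other candidates meeting it is at most $4\eta$. Hence $\E Q'\le5\eta\bar Q$ and $\Var Q\le(1+4\eta)\bar Q\le2\bar Q$. The first claim follows, and the second follows from $\P(J\ge1)\ge(\E J)^2/\E Q^2$. Lastly, $J\le\bar Q/4$ implies $Q\le\bar Q/2$ or $Q'\ge\bar Q/4$. Chebyshev's and Markov's inequalities give the third claim.
\end{proof}

\end{document}
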